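# Representing the Unknown: No Voting System Guarantees Extended Justified Representation in Bayesian Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional committee rules can be manipulated, but one may hope that strategic voters still elect a proportional committee in equilibrium. We show that this hope fails for extended justified representation (EJR) when preferences are private and voters maximise their expected number of approved winners.

For every $\alpha\ge1$, every large enough committee size $k$ and every number of voters $n\ge k$, we construct a common prior with correlated private signals. Under this prior, *every* Bayes–Nash equilibrium of *every* voting system violates EJR with probability $\Omega(\alpha^{-2})$, even when the quota is multiplied by $\alpha$. The system may use arbitrary ballots, randomisation, polls and knowledge of the prior. The factor $\alpha$ can be of order $\log k/\log\log k$.

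Exact EJR already cannot be guaranteed with seven independent voters. Proportional justified representation (PJR) cannot be guaranteed together with Pareto efficiency. Whether PJR alone can be guaranteed remains open.

## 1 Introduction

> It is in the selfish interest of each person to give false signals, to pretend to have less interest in a given collective consumption activity than he really has – Paul Samuelson in *The Pure Theory of Public Expenditure* (1954).

A committee provides proportional representation (PR) if every large group of like-minded voters receives its share of the seats. In approval-based elections the standard formalisation is *extended justified representation* (EJR) [3]. It says that a group which deserves $\ell$ seats and agrees on $\ell$ candidates must contain a voter who approves $\ell$ winners. Proportional Approval Voting and the Method of Equal Shares satisfy EJR [3, 18]. Even the stronger core property can always be satisfied [4].

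These guarantees concern the ballots cast, which need not be the preferences held. A voter who expects a popular candidate to win can leave that candidate off her ballot and keep her voting power for others. Peters [17] showed that such free riding cannot be eliminated by a deterministic rule that is minimally proportional and weakly efficient.

Lee [13] observed that manipulability need not be fatal. What matters is whether the committee elected *in equilibrium* is proportional for the true preferences. Under mild assumptions, he constructed a rule which has, at every profile, an equilibrium satisfying proportional justified representation (PJR). In that equilibrium, the ballot a voter casts depends on the preferences of the others, and Lee suggested that pre-election polls could provide the coordination.

A poll, however, is answered by the same strategic voters. We therefore ask whether there is any procedure at all which starts from privately known preferences and has an equilibrium ending in a proportional committee. Impossibility theorems for strategyproofness do not settle this. They exhibit one profile at which one voter gains, whereas a voter who does not know the profile can be deterred by losses at other profiles.

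We show that for EJR the answer is no, and that no constant relaxation of the quota changes the answer. Throughout, voters maximise their expected number of approved winners, and equilibria are exact.

**Contributions.** Our main result is Theorem 4. Say that $\alpha$-EJR protects only groups that are $\alpha$ times as large as EJR requires. For $k\ge(132\alpha)^{67\alpha}$ and any $n\ge k$, there is a prior with correlated private signals under which every equilibrium of every voting system violates $\alpha$-EJR with probability at least $10^{-7}\alpha^{-2}$. The bound does not decay as the electorate grows.

Four further results delimit the problem.

- Correlation is not needed to rule out exact EJR: seven independent voters suffice (Theorem 1).
- In large electorates with independent preferences, EJR is attainable with high probability (Proposition 2). With aggregate uncertainty it need not be, even if voters observe nothing but their own approval sets (Theorem 3).
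- For $k\ge5$ and $n$ divisible by five, there is a prior under which every equilibrium violates PJR or Pareto efficiency with probability at least $1/11$ (Theorem 7).
- If voters are only assumed to avoid dominated ballots, then for large $k$ no finite system guarantees EJR, even when both the quota and the number of representatives are relaxed by constant factors (Theorem 8).

The main proof has two ingredients. The first is a hierarchy of voting blocs in which the cost of deterring free riding accumulates from level to level, until it exceeds the number of seats. The second is a signal structure under which the incentive constraints of single voters add up to an incentive constraint for a whole bloc.

**Outline.** Section 2 defines the model. Section 3 treats independent preferences and the role of aggregate uncertainty. Section 4 proves the main theorem and the results on efficiency and undominated ballots. Section 5 concludes.

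### 1.1 Related literature

**Proportional representation axioms:** EJR is due to Aziz et al. [3] and PJR to Sánchez-Fernández et al. [21]. The core and EJR+ [6] imply EJR, so our negative results for EJR apply to them too. We take $\alpha$-EJR from Do et al. [8], who show that the best $\alpha$ is asymptotically $\ln k$ when candidates arrive online. Their lower bound makes each of many scales consume a fresh share of the seats, and so does ours. For them the seats are lost because decisions are irrevocable. Here they are lost through incentives.

**Proportional representation with strategic voters:** Kluiving et al. [11] prove an impossibility in the style of Peters [17] for irresolute, Pareto efficient rules. Sinay and Gonen [22] measure how many ballots a voter must know to free ride safely under certain rules. Lee [13] and Haret et al. [9] obtain proportional outcomes as equilibria of complete-information games. Laslier and Van der Straeten [12] study equilibria of committee approval voting in large electorates. We know of no earlier impossibility theorem for these axioms that covers all voting systems and all Bayes–Nash equilibria.

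**Bayesian mechanism design:** Majumdar and Sen [15] show that, for generic independent priors, ordinal Bayesian incentive compatibility leads to dictatorship in deterministic single-winner voting with rankings. Closer to our argument are the public goods theorems of Rob [19] and Mailath and Postlewaite [14]. From them, and from [1], we borrow the principle that independent agents have little total influence on a common decision. Their results rely on transfers and voluntary participation. Our model has neither, and proportionality itself supplies the outside option.

**Large populations and noisy signals:** In large populations, approximate incentive compatibility is often easy to obtain [2, 16]. Bierbrauer and Hellwig [5] recover binding constraints by *imposing* immunity to coalitions. We instead *derive* a coalitional constraint from exact individual ones. Our signals are noisy observations of a common counter, in the spirit of the electronic mail game [20] and global games [7].

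## 2 The model, equilibria and private preferences

### 2.1 Model

There is a set $N$ of $n$ voters and a set $C$ of $m$ candidates. A committee is a set $W\subseteq C$ of size $k<m$. Voter $i$ approves a set $A_i\subseteq C$ and evaluates a random committee by $\mathbb E|A_i\cap W|$. Equivalently, she minimises her expected *loss* $\mathbb E|A_i\setminus W|$. We write $A=(A_i)_{i\in N}$.

**Definition [$\alpha$-EJR].** Let $\alpha\ge1$ and let $\ell$ be a positive integer. A group $V\subseteq N$ is *$(\alpha,\ell)$-cohesive* if
$$|V|\ge\alpha\ell n/k\qquad\text{and}\qquad\Big|\bigcap_{i\in V}A_i\Big|\ge\ell .$$
A committee $W$ satisfies *$\alpha$-EJR* if, for every $\ell$, every such group contains a voter $i$ with $|A_i\cap W|\ge\ell$.

EJR is the case $\alpha=1$. PJR requires only that $|W\cap\bigcup_{i\in V}A_i|\ge\ell$ for every $(1,\ell)$-cohesive group $V$. All axioms are evaluated at the true approval sets.

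### 2.2 Equilibria and private preferences

**Definition [Information structure].** Each voter $i$ has a finite set of types $\Theta_i$, and her type determines her approval set $A_i(\theta_i)$. The profile $\theta=(\theta_i)_{i\in N}$ is drawn from a commonly known prior. Voter $i$ observes only $\theta_i$.

A *voting system* is any game form whose outcome is a committee. It may have any ballots, several rounds, chance moves, polls, communication among voters or a mediator, and it may be designed for the given prior. Its only access to the types is through the voters' actions.

A Bayes–Nash equilibrium, pure or mixed, induces a lottery $x(\theta)$ over committees for each type profile. A voter can always behave throughout the game as though she had another type. Hence $x$ has the following property, which is all that we use about equilibria.

**Definition [Equilibrium outcome].** A map $x$ from type profiles to lotteries is an *equilibrium outcome* if, for every voter $i$ and every map $\delta:\Theta_i\to\Theta_i$,
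$$\mathbb E_\theta\,\mathbb E_{W\sim x(\theta)}|A_i(\theta_i)\setminus W|\ \le\ \mathbb E_\theta\,\mathbb E_{W\sim x(\delta(\theta_i),\theta_{-i})}|A_i(\theta_i)\setminus W|. \tag{1}$$

Probabilities of violating an axiom are taken over both $\theta$ and $W\sim x(\theta)$.

**Remark.** Condition (1) holds under any refinement of Bayes–Nash equilibrium, including the costly voting refinement of [13], in which indifferent voters abstain. However, [13] compares lotteries lexicographically, starting from the worst case. Our equilibrium theorems do not cover that attitude to risk.

## 3 Free riding under independent preferences

We begin with a small election which shows the basic conflict. A voter who claims to like only her personal favourite obtains that favourite. A voter who also admits to liking some popular candidates must do at least as well. Either her admission helps to elect the popular candidates, or she must receive her favourite anyway. Few voters can have much influence on the popular candidates, and there are too few seats for everybody's favourite.

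**Theorem 1.** *Let $n=k=7$ and $m=9$. There is an information structure with independent types, two for each voter, under which every equilibrium outcome violates EJR with positive probability.*

*Proof.* Let $C=\{z_1,z_2,b_1,\dots,b_7\}$, and let $\xi_1,\dots,\xi_7$ be independent uniform signs. Voter $i$ observes $\xi_i$. She approves $\{z_1,z_2,b_i\}$ if $\xi_i=+1$ and $\{b_i\}$ if $\xi_i=-1$. Put
$$e=|\{z_1,z_2\}\setminus W|,\qquad d_i=|\{b_i\}\setminus W|,\qquad \sigma=\sum_i\xi_i .$$
Suppose that EJR holds with probability one.

Type $+1$ can imitate type $-1$. By independence and (1), $\mathbb E[\xi_i(e+d_i)]\le0$. EJR gives $d_i=0$ whenever $\xi_i=-1$, so $\xi_id_i=d_i$. Exactly two candidates lose, and therefore
$$2=\mathbb E\Big[e+\sum_i d_i\Big]\le\mathbb E[e(1-\sigma)].$$

If $j$ voters have type $+1$, then $1-\sigma=8-2j$. If $j\ge2$, these voters form a $(1,2)$-cohesive group, so EJR gives $e\le1$. Using $e\le2$ for $j\le1$ and dropping the non-positive terms with $j\ge4$, we obtain
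$$\mathbb E[e(1-\sigma)]\le\frac{2\cdot8\cdot1+2\cdot6\cdot7+4\cdot21+2\cdot35}{128}=\frac{254}{128}<2,$$
a contradiction. ∎

### 3.1 Does the size of the electorate matter?

With many independent voters the difficulty disappears, because the aggregate profile is predictable and the ballots can be ignored. The following is a routine consequence of the swap argument in [3]. Selection from a known distribution is also studied in [23].

**Proposition 2.** *If the approval sets are independent, some fixed committee satisfies EJR with probability at least $1-mk\exp\!\big(-2n/(k(k+1))^2\big)$.*

Polls are needed precisely when the aggregate profile is not predictable. In that case a large electorate need not help.

**Theorem 3.** *There are constants $k$, $m$ and $c>0$ such that, for all large $n$, some information structure has the following properties.*

1. *Each voter observes only her own approval set.*
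2. *The approval sets are independent conditional on an unobserved state.*
3. *Every equilibrium outcome violates EJR with probability at least $c$.*

Both proofs are in the appendix.

## 4 Approximately proportional equilibria: Non-existence

The examples so far miss EJR narrowly, so one might expect a modest increase of the quota to repair them. Our main theorem shows that no constant increase is enough in general.

**Theorem 4 [Impossibility of approximate EJR in equilibrium].** *Let $\alpha\ge1$, $k\ge(132\alpha)^{67\alpha}$ and $n\ge k$. There is an information structure with $m\le5k$ candidates under which every equilibrium outcome violates $\alpha$-EJR with probability at least $10^{-7}\alpha^{-2}$.*

*In particular, for all large $k$ this holds with $\alpha=\ln k/(70\ln\ln k)$.*

The idea is to iterate Theorem 1. Call a set of voters with identical preferences a bloc. A bloc can pretend to be a collection of smaller blocs. The smaller blocs have two claims: EJR entitles them to the candidates they share, and incentives entitle each of them to whatever it could obtain by splitting further. If the large bloc approves all these candidates, it must receive nearly all of them even when it does not split. It then joins other large blocs in a new EJR claim. Each level adds about $k/(8\alpha)$ seats, so after $O(\alpha)$ levels the seats run out.

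### 4.1 Bloc trees

**Definition [Bloc tree].** A *bloc tree* consists of a finite rooted tree, a partition of the voters into non-empty sets indexed by the leaves, and a partition of the candidates into sets $Z_v$ indexed by the nodes.

Let $N_v$ be the set of voters at the leaves of the subtree rooted at $v$. Let $C_v$ be the union of the sets $Z_u$ over that subtree, including $Z_v$. For a node $w$ with parent $v$, put
$$X_w=Z_v\cup C_w .$$

A *sign vector* $\xi$ declares every non-root node $w$ to be *up* ($\xi_w=+1$) or *down* ($\xi_w=-1$). It defines an approval profile $A(\xi)$ as follows. A voter at leaf $y$ approves $X_w$, where $w$ is the up node closest to the root on the path from the root to $y$. If there is no such node, she approves $Z_y$.

A node $v$ is *active* if no node on the path from the root to $v$, including $v$, is up. The root is always active. If $v$ is active and its child $w$ is up, then every voter in $N_w$ approves exactly $X_w$.

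For a committee $W$, write
$$e_v=|Z_v\setminus W|,\qquad d_v=|C_v\setminus W|,\qquad \sigma_v=\sum_{w\text{ child of }v}\xi_w ,$$
with $\sigma_v=0$ at leaves. When $\xi$ is random, $\mathbb E_v$ and $\mathbb P_v$ denote expectation and probability conditional on $v$ being active.

### 4.2 From voters to blocs

We would like to say that a bloc which is up cannot gain by pretending to be down. This does not follow from (1) if all its members observe the sign, because a single dissenter can be ignored.

We therefore blur the sign. A random number of tokens is scattered over the bloc, and a voter is down if she receives enough of them. A voter who claims one extra token makes it appear that the total was larger by one. If the total has a suitable geometric distribution, these individual deviations add up to the deviation of the whole bloc.

For $s\in\{0,\dots,L\}^M$, let $s^{+i}$ be obtained by replacing $s_i$ with $\min(s_i+1,L)$.

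**Lemma 5.** *For every integer $M\ge1$ and every $\varepsilon\in(0,1)$, there are an integer $L\ge1$, a number $K>0$, and a random vector $S\in\{0,\dots,L\}^M$ jointly distributed with a uniform sign $\xi$, such that:*

*(a) With probability at least $1-\varepsilon$ the pair $(S,\xi)$ is* regular*: either $\xi=+1$ and all $S_i<L$, or $\xi=-1$ and all $S_i=L$.*

*(b) For every function $f:\{0,\dots,L\}^M\to[0,1]$,*
$$K\sum_{i=1}^M\mathbb E\big[f(S^{+i})-f(S)\big]\ \le\ \varepsilon-\mathbb E[\xi f(S)].$$

*Proof.* Choose a positive integer $J$ such that $\lambda:=1/(2^{J+1}-1)\le\varepsilon/4$. For a large integer $b$, put
$$L=Jb,\qquad B=Mb,\qquad T=(J+1)B,\qquad \rho=2^{1/B}.$$
Draw $R\in\{0,\dots,T-1\}$ with probabilities $\pi_r=\lambda(\rho-1)\rho^r$. Assign each of $R$ tokens independently to a uniformly random coordinate. Let $S_i$ be the number of tokens at coordinate $i$, capped at $L$. Write $\mathbf L=(L,\dots,L)$.

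*Part (a).* We have $\mathbb P[R\ge JB]=(1+\lambda)/2$. As $b\to\infty$, the ratio $R/B$ converges in distribution to a variable with a density on $[0,J+1]$. Given $r\le T$ tokens, each uncapped count divided by $b$ has mean $r/B$ and variance at most $(J+1)/b$. By Chebyshev's inequality and a union bound over the $M$ coordinates,
$$\mathbb P[S=\mathbf L]\to\frac{1+\lambda}{2},\qquad \mathbb P[\text{all }S_i<L]\to\frac{1-\lambda}{2}.$$
For the same reason, $T$ tokens produce $\mathbf L$ with probability tending to one.

Fix $b$ so that the two displayed probabilities are at least $\frac12-\lambda$ and the last probability is at least $1-\lambda$. Using independent auxiliary randomness, choose a sub-event of probability exactly $\frac12-\lambda$ inside each of the two displayed events. Set $\xi=-1$ on the first and $\xi=+1$ on the second, and split the remaining probability equally between the signs. Then $\xi$ is uniform, and the pair is regular with probability at least $1-2\lambda$.

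*Part (b).* Let $F(r)$ be the expectation of $f$ when $r$ tokens are assigned. Adding one token at a uniformly random coordinate turns the experiment with $r$ tokens into the experiment with $r+1$ tokens. Hence
$$\frac1M\sum_i\mathbb E\big[f(S^{+i})-f(S)\big]=\sum_{r=0}^{T-1}\pi_r\big(F(r+1)-F(r)\big).$$
Put $\kappa=1-1/\rho$. Then $\pi_r-\pi_{r-1}=\kappa\pi_r$ for $r\ge1$, while $\pi_0\ge\kappa\pi_0$ and $\pi_{T-1}=\kappa(1+\lambda)$. Since $F\ge0$, summation by parts bounds the right-hand side by
$$\kappa\big((1+\lambda)F(T)-\mathbb Ef(S)\big).$$
By the choice of $b$ and $\xi$,
$$(1+\lambda)F(T)\le f(\mathbf L)+2\lambda\le2\,\mathbb E\big[f(S)\mathbf 1_{\xi=-1}\big]+4\lambda .$$
Finally, $2\cdot\mathbf 1_{\xi=-1}-1=-\xi$. So (b) holds with $K=1/(M\kappa)$. ∎

We now place one such signal at every node. The result generalises the inequality $2\le\mathbb E[e(1-\sigma)]$ from the proof of Theorem 1.

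**Lemma 6.** *For every bloc tree and every $\varepsilon\in(0,1)$, there is an information structure, and a uniformly random sign vector $\xi$ jointly distributed with the types, such that:*

*(i) The true approval profile equals $A(\xi)$ with probability at least $1-\varepsilon$.*

*(ii) Every equilibrium outcome satisfies*
$$m-k\ \le\ \varepsilon+\sum_v\mathbb E_v\big[e_v(1-\sigma_v)\big]. \tag{2}$$

Here $W$ is drawn from $x(\theta)$, independently of $\xi$ given $\theta$.

*Proof.* Let $\tau$ be the number of nodes, and put $\varepsilon_0=\varepsilon/(\tau2^\tau)$.

*The information structure.* Work from the leaves upwards. At each non-root node $u$, apply Lemma 5 with $M=|N_u|$ and an accuracy $\varepsilon_u$, obtaining $L_u$ and $K_u$. Choose $\varepsilon_u$ so that
$$\varepsilon_u\le\frac{\varepsilon_0}{2m\tau}\qquad\text{and}\qquad\varepsilon_u\le\frac{\varepsilon_0}{2m\tau nK_w}\ \text{ for every proper descendant $w$ of $u$.}$$
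Draw the pairs $(S^u,\xi_u)$ independently, with the coordinates of $S^u$ indexed by $N_u$.

A voter $i$ at leaf $y$ observes $S^u_i$ for each non-root node $u$ on her path. She approves $X_w$, where $w$ is the node closest to the root with $S_i^w<L_w$. If there is none, she approves $Z_y$. If all pairs are regular, the profile is $A(\xi)$. This proves (i).

*The bloc constraint.* Fix an equilibrium outcome and a node $w$ with parent $v$. Define
$$f(\theta)=\tfrac1m\,\mathbb E_{W\sim x(\theta)}|X_w\setminus W|\in[0,1].$$
For $i\in N_w$, let $\Delta_i$ be the change in $f$ when $S^w$ is replaced by $(S^w)^{+i}$. Let $I_i$ indicate that $S^u_i=L_u$ for all non-root proper ancestors $u$ of $w$.

Consider the following deviation of voter $i$: whenever $I_i=1$ and $S^w_i<L_w$, she behaves as though $S_i^w$ were larger by one. She can recognise this event, and on it she approves exactly $X_w$. Also, $\Delta_i=0$ when $S_i^w=L_w$. So (1) gives $\mathbb E[I_i\Delta_i]\ge0$.

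Let $a_v$ indicate that $v$ is active. If the pairs at all non-root proper ancestors of $w$ are regular, then $I_i=a_v$. This fails with probability at most $\varepsilon_0/(2mnK_w)$, and $|\Delta_i|\le1$. Therefore
$$K_w\sum_{i\in N_w}\mathbb E[a_v\Delta_i]\ge-\frac{\varepsilon_0}{2m}.$$
Now condition on all pairs except $(S^w,\xi_w)$. This fixes $a_v$ and makes $f$ a function of $S^w$. Lemma 5(b) gives
$$K_w\sum_{i\in N_w}\mathbb E[a_v\Delta_i]\le\varepsilon_w-\mathbb E[a_v\xi_wf].$$
Together these yield $\mathbb E[a_v\xi_w|X_w\setminus W|]\le\varepsilon_0$. Since $v$ is active with probability at least $2^{-\tau}$ and $|X_w\setminus W|=e_v+d_w$,
$$\mathbb E_v\big[\xi_w(e_v+d_w)\big]\le\varepsilon/\tau. \tag{3}$$

*Summing over the tree.* Given that $v$ is active, $w$ is active exactly when $\xi_w=-1$, which has probability $\frac12$. Thus $\mathbb E_v[(1-\xi_w)d_w]=\mathbb E_w[d_w]$, and (3) gives
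$$\mathbb E_v[d_w]\le\mathbb E_w[d_w]-\mathbb E_v[\xi_we_v]+\varepsilon/\tau .$$
Since $d_v=e_v+\sum_wd_w$, with the sum over the children of $v$,
$$\mathbb E_v[d_v]\le\mathbb E_v\big[e_v(1-\sigma_v)\big]+\sum_{w}\big(\mathbb E_w[d_w]+\varepsilon/\tau\big).$$
Apply this recursively from the root, where $d_v=m-k$, to obtain (2). ∎

### 4.3 Proof of the main theorem

It remains to choose a tree for which $\alpha$-EJR makes the right-hand side of (2) small.

*Proof of Theorem 4.* Put
$$D=\lceil32\alpha\rceil,\qquad t=16D^2,\qquad z=\Big\lfloor\frac{k}{8\alpha t^D}\Big\rfloor .$$
Since $D\le33\alpha$, we have $8\alpha t^D\le(132\alpha)^{67\alpha}\le k$. Hence $z\ge1$ and $z\ge k/(16\alpha t^D)$.

Take the complete $t$-ary tree of height $D$, with leaves at height $0$. Give each node of height $h$ a set $Z_v$ of $zt^h$ candidates. Each level then contains $zt^D$ candidates, so $m=(D+1)zt^D$ and $2k<m\le5k$. Divide the voters among the leaves as evenly as possible. As $n\ge t^D$, each leaf has at least $n/(2t^D)$ voters.

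Apply Lemma 6 with $\varepsilon=1/(2000t)$, and fix an equilibrium outcome. Let $\Phi$ be the event that $W$ violates $\alpha$-EJR for $A(\xi)$, and let $\eta=\mathbb P[\Phi]$. Suppose that $\eta\le1/(400t)$.

*Step 1: active nodes have almost all their candidates elected.* Let $v$ be an active node of height $h\ge1$ with at least $t/4$ up children. The voters of these children all approve $Z_v$, and their number is at least
$$\frac t4\cdot t^{h-1}\cdot\frac{n}{2t^D}\ \ge\ \alpha\,zt^h\,\frac nk .$$
They therefore form an $(\alpha,|Z_v|)$-cohesive group. Outside $\Phi$, one of them, say a member of $N_w$, approves at least $|Z_v|$ winners. She approves only $Z_v\cup C_w$, so
$$e_v\le|C_w|=hzt^{h-1}\le\frac Dt|Z_v| .$$
Similarly, the voters at an active leaf $v$ approve exactly $Z_v$ and form an $(\alpha,z)$-cohesive group. So $e_v=0$ outside $\Phi$.

The signs of the children of $v$ are independent of whether $v$ is active. By Hoeffding's inequality, an internal node has fewer than $t/4$ up children with probability at most $\exp(-t/8)$. Also, $\mathbb E_v[(1-\sigma_v)^2]\le1+t$ and $e_v\le|Z_v|$. The Cauchy–Schwarz inequality now gives, for every node $v$,
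$$\mathbb E_v\big[e_v(1-\sigma_v)\big]\le|Z_v|\sqrt{(1+t)\Big(\frac{D^2}{t^2}+\exp(-t/8)+\mathbb P_v[\Phi]\Big)}. \tag{4}$$

*Step 2: conditioning does not make failure much more likely, on average.* Let $U_g$ be the number of active nodes at depth $g$, divided by its mean $(t/2)^g$. The active nodes form a branching process with $\mathrm{Binomial}(t,\frac12)$ offspring, so
$$\operatorname{Var}U_g=\frac1t\sum_{j=0}^{g-1}\Big(\frac2t\Big)^j\le\frac1{t-2}.$$
The average of $\mathbb P_v[\Phi]$ over the nodes at depth $g$ equals $\mathbb E[\mathbf 1_\Phi U_g]$. By Cauchy–Schwarz and $t\ge2^{14}$,
$$\mathbb E[\mathbf 1_\Phi U_g]\le\eta+\sqrt{\frac{\eta}{t-2}}\le\frac1{16(1+t)} .$$

*Step 3: counting seats.* We have $(1+t)D^2/t^2\le\frac18$ and $(1+t)\exp(-t/8)\le\frac1{16}$. Sum (4) over one level and use the concavity of the square root. That level contributes at most
$$zt^D\sqrt{\tfrac18+\tfrac1{16}+\tfrac1{16}}=\tfrac12zt^D .$$
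So (2) gives $m-k\le\varepsilon+m/2$. This contradicts $m\ge2k+1$.

We conclude that $\eta>1/(400t)$. By Lemma 6(i), $\alpha$-EJR fails for the true profile with probability at least
$$\eta-\varepsilon\ge\frac1{500t}=\frac1{8000D^2}\ge10^{-7}\alpha^{-2}.$$

For the last statement, let $\alpha=\ln k/(70\ln\ln k)$. For large $k$ we have $\alpha\ge1$ and $132\alpha\le\ln k$, so $(132\alpha)^{67\alpha}\le k$. ∎

### 4.4 An impossibility result for PJR and efficiency

Step 1 uses EJR rather than PJR. Under PJR, the seats which the blocs obtain separately would count towards their joint claim. Pareto efficiency, however, also forces shared candidates to be elected, and then a very weak form of proportionality causes the same conflict.

Say that $W$ is *minimally proportional* if $c\in W$ whenever at least $n/5$ voters approve exactly $\{c\}$. For $k\ge5$ this follows from PJR. A committee is *Pareto efficient* if no other committee gives every voter at least as many approved winners and some voter more.

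**Theorem 7.** *Let $k\ge5$ and $m=k+1$, and let $n$ be a positive multiple of five. There is an information structure under which every equilibrium outcome fails minimal proportionality or Pareto efficiency with probability at least $1/11$.*

*Proof.* Take a bloc tree with a root $r$ and five leaves. The root has $k-4$ candidates. Each leaf has one candidate and $n/5$ voters. Apply Lemma 6 with $\varepsilon=10^{-3}$. Let $\eta$ be the probability that one of the two properties fails for $A(\xi)$.

Exactly one candidate loses. Hence the sum in (2) is the expectation of a variable which equals

- $1-\sigma_r$ if the loser belongs to the root,
- $2$ if the loser belongs to a down leaf,
- $0$ if the loser belongs to an up leaf.

The second case violates minimal proportionality.

Suppose the first case occurs with at least two leaves up. Replacing the candidate of one up leaf by the loser harms nobody and helps the voters of another up leaf. So Pareto efficiency fails, and in this situation $1-\sigma_r\le2$.

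The first case with at most one leaf up contributes at most $(6+5\cdot4)/32=13/16$. Thus (2) gives $1\le\varepsilon+13/16+2\eta$. For the true profile, the probability of failure is at least $\eta-\varepsilon\ge3/32-3\varepsilon/2>1/11$. ∎

### 4.5 An impossibility result for undominated ballots

A designer might prefer to assume nothing about beliefs and ask only that voters avoid dominated ballots, as in [10].

A *finite voting system* gives each voter a finite set of ballots and maps ballot profiles to lotteries over committees. A ballot is *undominated* for $A_i$ if no lottery over ballots is at least as good against every profile of the other ballots and better against some profile. In this setting the impossibility survives a relaxation of the number of representatives as well as of the quota.

**Theorem 8.** *For all $\alpha\ge1$ and $\gamma\in(0,1]$ there is a $k_0$ such that, for all $n\ge k\ge k_0$ and a suitable candidate set, every finite voting system has the following defect. At some approval profile and some profile of undominated ballots, with positive probability there is an $(\alpha,\ell)$-cohesive group, for some $\ell$, in which every voter approves fewer than $\gamma\ell$ winners.*

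The proof is in the appendix. The ballots it produces are in particular not dominated by any single ballot. For deterministic systems that notion is ordinal, so this form of the conclusion holds whatever the voters' attitude to risk.

## 5 Conclusion and outlook

Replacing strategyproofness by equilibrium is a natural response to the manipulability of proportional rules. We have shown that it cannot secure EJR for risk-neutral voters with private preferences. For suitable priors, every equilibrium of every system fails EJR with a probability that does not vanish in large electorates, even after the quota is multiplied by a factor of order $\log k/\log\log k$. The obstacle is not coordination on a good equilibrium, because no good equilibrium exists.

The results have limits. The priors are chosen adversarially, and the committee sizes in Theorems 3, 4 and 8 are very large. Theorems 4 and 7 use signals beyond a voter's own approval set, and the individual gains which drive them are tiny, so exactness of the equilibrium matters.

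The main open question is whether PJR alone can be guaranteed in equilibrium for every prior. We also prove no matching upper bound, and it would be interesting to know whether $O(\log k)$-EJR is always attainable. Finally, it is open whether the loss remains unbounded when voters observe only their own approval sets and the failure probability must stay bounded away from zero.

## A Appendix

### A.1 Omitted proofs from Section 3.1

*Proof of Proposition 2.* Let $P(W)=\sum_i\sum_{j=1}^{|A_i\cap W|}1/j$, and let $W$ maximise $\mathbb E P(W)$ among committees. Fix $c\notin W$ and put $W'=W\cup\{c\}$. At every profile,
$$\sum_{d\in W'}\big(P(W')-P(W'\setminus\{d\})\big)\le n .$$
So removing some $d\in W'$ costs at most $n/(k+1)$ in expectation. By the optimality of $W$,
$$\mathbb E\sum_{i:\,c\in A_i}\frac1{|A_i\cap W|+1}=\mathbb E\big[P(W')-P(W)\big]\le\frac n{k+1}.$$

Let $Q_{c,\ell}$ be the number of voters who approve $c$ and fewer than $\ell$ winners. Then $\mathbb EQ_{c,\ell}\le\ell n/(k+1)$. A violation of EJR implies $Q_{c,\ell}\ge\ell n/k$ for some $c\notin W$ and some $\ell\le k$. Each $Q_{c,\ell}$ is a sum of independent indicators, so Hoeffding's inequality and a union bound give the claim. ∎

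*Proof of Theorem 3.* Let $\delta=10^{-6}$. Let $t$ be a multiple of $10^6$, large enough that $\delta t\ge\sqrt t+\frac12$ and $\exp(-2\delta^2t)\le\delta/(8t)$. Put $k=(1+4\delta)t$ and $\ell=10\delta t$. The candidates are $b_1,\dots,b_t$ together with a set $Z$ of size $\ell$, so $m-k=6\delta t$. Divide the voters as evenly as possible into $t$ parties.

The state consists of independent numbers $p_1,\dots,p_t\in[0,1]$, each with density
$$\omega(p)=\frac{\delta(1+\delta)}{(p+\delta)^2}.$$
Given the state, each voter of party $j$ is independently *broad* with probability $p_j$, and then approves $Z\cup\{b_j\}$. Otherwise she is *narrow* and approves $\{b_j\}$.

Put $e=|Z\setminus W|$, $d_j=|\{b_j\}\setminus W|$ and $Y_j=Y(p_j)$, where
$$Y(p)=-\frac{(p\,\omega(p))'}{\omega(p)}=\frac{p-\delta}{p+\delta}\in[-1,1].$$
Direct integration gives $\mathbb Ep_j\ge\delta(\ln(1/\delta)-1)\ge12\delta$ and $\mathbb EY_j=-\delta/(1+\delta)$. In particular, $\mathbb E|\sum_jY_j|\le\delta t+\sqrt t$.

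*The incentive constraint.* Fix an equilibrium outcome and a party $j$. Let $F(p)=\mathbb E[e+d_j\mid p_j=p]$, which is a polynomial in $p$. For a member $i$ of the party, let $\Delta_i(p)$ be the same expectation with $i$ fixed to be broad, minus that with $i$ fixed to be narrow. Then $F'=\sum_i\Delta_i$.

A broad voter can imitate a narrow one, so (1) gives $\int_0^1p\,\omega(p)\Delta_i(p)\,dp\le0$. Sum over $i$, integrate by parts, and drop the boundary term $\omega(1)F(1)\ge0$. This yields
$$\mathbb E\big[Y_j(e+d_j)\big]\le0. \tag{5}$$

*Counting seats.* Let $G$ be the event that all of the following hold:

1. $W$ satisfies EJR.
2. At least $\ell n/k$ voters are broad.
3. Every party with $p_j\le3\delta$ has at least $n/k$ narrow voters.

On $G$, the broad voters form a $(1,\ell)$-cohesive group, so $e\le1$. Moreover, $d_j=0$ if $p_j\le3\delta$, while $Y_j\ge\frac12$ otherwise. Thus, on $G$,
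$$\sum_jY_jd_j\ge\frac12\sum_jd_j\ge3\delta t-\frac12 .$$
On every outcome, $\sum_jY_j(e+d_j)\ge-t(\ell+1)\ge-t^2$. Combining the two bounds,
$$\sum_jY_j(e+d_j)\ge3\delta t-\frac12-\Big|\sum_jY_j\Big|-2t^2\,\mathbf 1_{G^c}.$$
Take expectations and use (5) to get $\mathbb P[G^c]\ge\delta/(2t)$.

By Hoeffding's inequality, $\sum_jp_j\ge11\delta t$ except with probability at most $\delta/(8t)$. Also, $\ell/k\le10\delta$ and $1-3\delta>1/(1+4\delta)$. By the law of large numbers, for all large $n$, conditions 2 and 3 both hold except with probability at most $\delta/(4t)$. This estimate does not depend on the equilibrium. So EJR fails with probability at least $c=\delta/(4t)$. ∎

### A.2 Omitted proof from Section 4.5

The proof follows chains of successively dominating ballots, a device also used by Yamashita [24].

*Proof of Theorem 8.* Choose integers $q\ge2\exp(4/\gamma)$ and $D>16\alpha q/\gamma$, and a multiple $t$ of $q$ with $t\ge2D/\gamma$. Let $k\ge k_0:=2\alpha qt^D$, and put
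$$z=\Big\lfloor\frac{k}{2\alpha qt^D}\Big\rfloor\ge\frac{k}{4\alpha qt^D}.$$
Use the complete $t$-ary bloc tree of height $D$, with $|Z_v|=zt^h$ at height $h$ and at least $n/(2t^D)$ voters at each leaf. Suppose that some finite system does not have the stated defect.

*Choosing ballots.* Fix a voter, an approval set and a lottery over her ballots. Among the lotteries which are at least as good against every opposing profile, choose one that maximises the sum of her payoffs over these profiles. Its support contains only undominated ballots, since otherwise the sum could be increased. Call it an *improvement* of the original lottery.

Define a lottery $\beta_i(\xi)$, depending only on the signs along voter $i$'s path, by induction on the number of up nodes on that path.

- If there is none, take any ballot that is undominated for $Z_y$, where $y$ is her leaf.
- Otherwise, let $w$ be the up node closest to the root. Take an improvement, for the approval set $X_w$, of the lottery she uses when $\xi_w$ is changed to $-1$.

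Let $W(\xi)$ be the outcome when voters independently use these lotteries. All ballots used are undominated for $A(\xi)$.

Suppose $v$ is active and its child $w$ is up. Let $\xi'$ be obtained by turning $w$ down. All voters in $N_w$ approve $X_w$ under $\xi$, and the other voters use the same lotteries under $\xi$ and $\xi'$. Changing the lotteries in $N_w$ one at a time gives
$$\mathbb E|X_w\cap W(\xi)|\ge\mathbb E|X_w\cap W(\xi')|. \tag{6}$$

If $v$ is active, has height $h\ge1$ and has at least $t/q$ up children, then the voters of those children form an $(\alpha,|Z_v|)$-cohesive group. By assumption, one of them approves at least $\gamma|Z_v|$ winners. So with probability one,
$$|Z_v\cap W(\xi)|\ge\gamma zt^h-hzt^{h-1}\ge\tfrac\gamma2|Z_v|. \tag{7}$$

*Claim.* For each node $v$ of height $h$, there is a distribution $\mu_v$ on the signs of its proper descendants such that, for every choice of the remaining signs that makes $v$ active,
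$$\mathbb E|C_v\cap W(\xi)|\ge s_h:=\tfrac14h\gamma zt^h .$$

This is trivial for $h=0$. For $h\ge1$, put
$$H=\sum_{t/q<r\le t}\frac1r\ \ge\ \ln\frac q2\ \ge\ \frac4\gamma .$$
Define $\mu_v$ as follows. Draw an integer $r\in(t/q,t]$ with probability $1/(rH)$, and make a uniformly random set $U$ of $r$ children up. Independently, draw the signs below each child $w$ from $\mu_w$.

Fix the remaining signs so that $v$ is active. Let $g(U)$ be the expectation of $|Z_v\cap W|$ when the set of up children is $U$. Let $g_r$ be its average over sets of size $r$. By (7), $\frac\gamma2|Z_v|\le g_r\le|Z_v|$ for $t/q\le r\le t$.

Given $U$, a down child $w$ is active, so $\mathbb E|C_w\cap W|\ge s_{h-1}$ by induction. For an up child $w$, induction and (6) give
$$\mathbb E|C_w\cap W|\ge s_{h-1}-\big(g(U)-g(U\setminus\{w\})\big).$$
Summing over the children and averaging over $U$ and $r$,
$$\mathbb E|C_v\cap W|\ \ge\ ts_{h-1}+\sum_{t/q<r\le t}\frac{g_r-r(g_r-g_{r-1})}{rH}\ \ge\ ts_{h-1}+\frac\gamma2|Z_v|-\frac{|Z_v|}{H}\ \ge\ s_h .$$
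This proves the claim.

At the root, the claim gives $k\ge s_D\ge D\gamma k/(16\alpha q)>k$, a contradiction. ∎
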